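\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathfrak T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\bb}{\mathbf b}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\K}{\mathbf K}
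\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\Ob}{\mathbf O}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Sb}{\mathbf S}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically optimal saturated designs in heteroscedastic models with many additive covariates of bounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product designs are optimal for many criteria in models with treatments and additive covariates, but their supports grow exponentially with the number of covariates. We show that the smallest possible support is asymptotically enough. Consider $v$ treatments with known variances of bounded ratio, and controllable covariates with arbitrary regression functions of bounded dimension and $p$ parameters in total. As $p/v\to\infty$, every product design can be replaced by a design with $v+p$ support points that retains a fraction $1-o(1)$ of the information on every system of treatment contrasts and covariate effects. With equal variances, this is achieved by exact designs of every size $n\ge v+p$. In particular, there are saturated main-effect plans with $D$-, $A$- and $E$-efficiencies tending to one for all bounded, possibly mixed, numbers of levels. With unequal variances and fixed treatment proportions, we find the ratio $n/p$ at which full $D$-efficiency for the covariate effects becomes attainable, and the best asymptotic $D$-efficiency at every smaller ratio above one.
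\end{abstract}

\section{Introduction}

Experiments that compare treatments often involve covariates whose effects are also of interest, and the variance of the response may differ between the treatments. For such models, $D$-optimal approximate designs were obtained by \cite{Atkinson} and \cite{WangAi}, and \cite{Rosa} showed that product designs are optimal for all eigenvalue-based criteria. If there are $m$ covariates that act additively, the covariate design can itself be taken as a product of $m$ marginal designs (cf.\ \cite{Schwabe}). The optimal design is then easy to compute, but it has exponentially many support points, whereas a model with $v$ treatments and $p$ covariate parameters needs only $v+p$ of them. \cite{Rosa} reduces the support by linear programming, which guarantees $O(vp+p^2)$ points, and observes that the alternative reduction by orthogonal arrays is available only in very regular models. This leaves the question of how small a design can be if it is to do the work of an arbitrary product design.

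The answer is known in some regular cases. For uniformly weighted factors whose common number of levels is a prime power, there are infinitely many orthogonal arrays of strength two that attain the bound of \cite{Rao}; see \cite{HSS}. For two equally weighted levels, \cite{AJM} constructed square $\pm1$ matrices of all large orders with condition numbers tending to one, and the ultraflat polynomials of \cite{OpenAIb} give circulant matrices of this kind. Already for six levels, the classical product construction needs of the order of $m^2$ trials, and the general construction of \cite{HarveySahami} guarantees a polynomial number. Nearly orthogonal arrays with mixed levels are usually constructed case by case (e.g., \cite{WangWu}). Optimal marginal designs, moreover, typically have unequal and irrational weights.

There are also results that hold in every linear model. With $k$ parameters, efficiency $1-\eps$ can be reached with $O(k/\eps^2)$ support points (\cite{BSS}) or trials (\cite{AllenZhu}). For $A$- and $D$-optimality, $O(k/\eps)$ trials suffice, while for $E$-optimality the order $k/\eps^2$ is necessary in general (\cite{NST}). In all these bounds, the number of trials per parameter tends to infinity as the efficiency tends to one.

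In this paper, we show that with many additive covariates one support point per parameter suffices, whatever the marginal models and the marginal weights are. We assume that the experimenter chooses the covariate levels, that each covariate has a bounded number of parameters, that the ratio of the variances is bounded, and that $p/v$ is large. Then every product design is matched, up to a factor $1-\eps$ in the Loewner ordering of information matrices, by a design with exactly $v+p$ support points (Theorem \ref{tMain}). For equal variances we obtain exact designs of every size $n\ge v+p$. Unequal variances create a real obstacle for exact designs: with given treatment proportions, the required number of trials is multiplied by the ratio of the largest precision to the mean precision. Theorem \ref{tThreshold} gives the best asymptotic $D$-efficiency for the covariate effects on both sides of this threshold. The results are asymptotic, and the constants in them are very large.

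Section \ref{sProd} recalls why product designs are optimal. The main work is the construction of nearly orthogonal arrays with vector-valued entries in Section \ref{sArrays}. Its block structure descends from \cite{McFarland}, and its use of character sums from \cite{Wilson}. The plan of evening out the Fourier coefficients of a bounded function, separating the frequencies and then correcting the result comes from the work on flat polynomials (\cite{Kahane}, \cite{OpenAIa,OpenAIb}). Random rounding of a flat orthogonal matrix was used by \cite{AJM}. The difficulty specific to our problem is that a single choice of level determines several regressors at once, so that several Fourier coefficients must share each frequency. The designs are derived in Section \ref{sDesigns} and illustrated in Section \ref{sExamples}.

\subsection{Notation}

We write $|\x|$ for the Euclidean length, $\|\W\|$ for the operator norm, $\|\W\|_F$ for the Frobenius norm and $\|\W\|_{\max}$ for the largest absolute entry. A contraction is a matrix with $\|\W\|\le1$. The symbols $\succeq$ and $\circ$ denote the Loewner ordering and the entrywise product. A Gaussian matrix has independent $N(0,1)$ entries. For a power of two $q$, the field with $q$ elements is $\FF_q$, and $\chi(x)=(-1)^{\mathrm{Tr}\,x}$ is its canonical additive character.

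\subsection{The model}

A trial consists of a treatment $i\in\{1,\ldots,v\}$ and of levels $k=(k_1,\ldots,k_m)$, chosen from finite sets $\T_1,\ldots,\T_m$. The responses are uncorrelated, with
\begin{equation}\label{eModel}
\EE\,y(i,k)=\tau_i+\mu+\sum_{j=1}^m\g_j^T(k_j)\beta_j,\qquad \Var y(i,k)=\sigma^2/\lambda_i .
\end{equation}
The precisions $\lambda_i>0$ are known, and their extremes are $\lambda_{\min}$ and $\lambda_{\max}$. The values of $\g_j$ affinely span $\R^{r_j}$, where $r_j\ge1$. We put $p=\sum_jr_j$ and stack the $\g_j$ and the $\beta_j$ into $\g(k),\beta\in\R^p$. The case $v=1$ is the ordinary additive model.

A design $\xi$ is a probability measure on the pairs $(i,k)$. It is \emph{exact of size $n$} if all its weights are multiples of $1/n$. Let $\J(\xi)$ be the matrix of the quadratic form
\[
(\tau,\beta)\mapsto\min_\mu\sum_{i,k}\xi(i,k)\lambda_i\big(\tau_i+\mu+\g^T(k)\beta\big)^2 .
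\]
All treatment contrasts and all covariate effects are estimable if and only if $\J(\xi)$ has rank $v+p-1$. This requires at least $v+p$ support points, and a design with $v+p$ support points is called \emph{saturated}.

The functions of interest are $\Q^T\tau$ and $\K^T\beta$, where $\Q^T\1=\0$ and $\A=\diag(\Q,\K)$ has full column rank; one of the two systems may be empty. The information matrix $\N_\A(\xi)$ is given by
\begin{equation}\label{eInfo}
\x^T\N_\A(\xi)\x=\min\{\theta^T\J(\xi)\theta:\ \A^T\theta=\x\};
\end{equation}
see \cite{Puk}, Chapter 3. We write $\N_\beta$ if the interest is in $\beta$ alone. Criteria are information functions $\Phi$ in the sense of \cite{Puk}, Chapter 5; in particular, they are concave, isotonic and positively homogeneous. They include the $D$-, $A$- and $E$-criteria, which are eigenvalue based. The $\Phi$-efficiency of $\xi$ is the ratio of $\Phi(\N_\A(\xi))$ to its maximum over all designs. By \eqref{eInfo}, the inequality $\J(\xi)\succeq(1-\eps)\J(\xi')$ implies $\Phi(\N_\A(\xi))\ge(1-\eps)\Phi(\N_\A(\xi'))$ for all $\A$ and all $\Phi$.

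\subsection{Marginal models}

For treatment weights $w$, let $\bar\lambda(w)=\sum_i\lambda_iw_i$ and define $\J_0(w)$ by $\tau^T\J_0(w)\tau=\min_\mu\sum_i\lambda_iw_i(\tau_i+\mu)^2$. The $j$th marginal model has the regression function $\h_j=(1,\g_j^T)^T$. For a design $\alpha_j$ on $\T_j$, let $\M_j(\alpha_j)$ be its moment matrix, and let $\bar\g_j$ and $\Sb_j(\alpha_j)$ be the mean and the covariance matrix of $\g_j$. If $\Sb_j(\alpha_j)$ is nonsingular, the \emph{standardized regressors} are
\begin{equation}\label{eStand}
\z_j(k)=\Sb_j^{-1/2}(\alpha_j)(\g_j(k)-\bar\g_j),\qquad 1+|\z_j(k)|^2=\h_j^T(k)\M_j^{-1}(\alpha_j)\h_j(k).
\end{equation}
We fix a $D$-optimal design $\alpha_j^D$ in each marginal model. For $\alpha_j=\alpha_j^D$, the equivalence theorem of \cite{KW} states that $|\z_j(k)|^2\le r_j$ on $\T_j$, with equality on the support of $\alpha_j^D$.

\section{Optimal product designs}\label{sProd}

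A product design has the form $w\otimes\alpha$, where $\alpha=\alpha_1\otimes\cdots\otimes\alpha_m$. Centering the regressors gives
\begin{equation}\label{eProd}
\J(w\otimes\alpha)=\diag\big(\J_0(w),\bar\lambda(w)\Sb_1(\alpha_1),\ldots,\bar\lambda(w)\Sb_m(\alpha_m)\big).
\end{equation}
The following is the version for several covariates of Theorem 1 of \cite{Rosa}. The sign-change argument goes back to \cite{Schwabe}.

\begin{proposition}\label{pProd}
If $\K=\diag(\K_1,\ldots,\K_m)$, with one block for each covariate, and if $\Phi$ is eigenvalue based, then some product design is $\Phi$-optimal.
\end{proposition}

\begin{proof}
Let $\xi$ be optimal, let $w$ be its treatment marginal, and let $\alpha_j$ be the marginals of the probability measure $\lambda_i\xi(i,k)/\bar\lambda(w)$.\footnote{Lemma 1 of \cite{Rosa} uses the unweighted covariate marginal, but the weighting is needed. If $g(k)=k$ and $\xi(1,\pm1)=1/4$, $\xi(2,0)=1/2$, then the information for $\beta$ is $\lambda_1/2$, against $(\lambda_1+\lambda_2)/4$ for the product of the unweighted marginals.} Then $\J(\xi)$ has the same diagonal blocks as \eqref{eProd}. Restricting $\theta$ in \eqref{eInfo} to one block shows that the block diagonal part $\N_*$ of $\N_\A(\xi)$ satisfies $\N_*\preceq\N_\A(w\otimes\alpha)$. Since $\N_*$ is the average of the conjugates of $\N_\A(\xi)$ by the matrices $\diag(\pm\I,\ldots,\pm\I)$, concavity gives $\Phi(\N_\A(\xi))\le\Phi(\N_*)\le\Phi(\N_\A(w\otimes\alpha))$.
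\end{proof}

\section{Nearly orthogonal arrays}\label{sArrays}

A finite set $U\subset\R^d$ is \emph{standard} if it carries a probability distribution with mean $\0$ and covariance matrix $\I$. It is \emph{$L$-standard} if also $|\z|\le L$ for all $\z\in U$. An \emph{array} over $U_1,\ldots,U_m$ is a matrix whose rows lie in $U_1\times\cdots\times U_m$. In a \emph{$\delta$-array}, the $j$th block of each row is only required to be within distance $\delta$ of $U_j$.

We first construct $\delta$-arrays whose largest singular value is almost as small as possible. We then correct their few small singular values and round them to arrays.

\subsection{Arrays with a small norm}

The first lemma represents a standard set by a function whose Fourier coefficients fall into almost orthogonal groups.

\begin{lemma}\label{lPackets}
Let $U\subset\R^d$ be standard and let $\eta>0$. There are an integer $e$, a function $f:\FF_2^e\to U$, $f(x)=\sum_a(-1)^{a\cdot x}\hat f(a)$, and a partition of $\FF_2^e\setminus\{0\}$ into \emph{packets} $P$ of size at most $d$, such that
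\[
|\hat f(0)|\le\eta,\qquad\Big\|\sum_{a\ne0}\hat f(a)\hat f(a)^T-\I\Big\|\le\eta,\qquad\sum_P\Big\|\sum_{a\in P}\hat f(a)\hat f(a)^T\Big\|<1+\eta .
\]
\end{lemma}

\begin{proof}
Draw the $H=2^e$ values of $f$ independently from the distribution carried by $U$. All limits are in probability as $e\to\infty$. By the law of large numbers and Parseval's identity, $\hat f(0)\to\0$ and $\sum_{a\ne0}\hat f(a)\hat f(a)^T\to\I$.

For distinct nonzero $a,a'$, the pair $(a\cdot x,a'\cdot x)$ takes each of its four values equally often. Hence the law of $\sqrt H(\hat f(a),\hat f(a'))$ depends only on $e$, and it tends to $N(\0,\I_{2d})$. By Chebyshev's inequality, the empirical distribution of the vectors $\sqrt H\hat f(a)$, $a\ne0$, tends weakly to $N(\0,\I_d)$. The second moments converge too, so the convergence holds in the quadratic Wasserstein distance (\cite{Villani}, Theorem 6.9). This remains true after appending fewer than $d$ zero vectors, so that the number of vectors is $dJ$ for an integer $J$.

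Take independent matrices $\rho_1\Ob_1,\ldots,\rho_J\Ob_J$, where $\Ob_j$ is a uniformly distributed orthogonal $d\times d$ matrix and $\rho_j^2$ is an independent chi-squared variable with $d$ degrees of freedom. Each column is $N(\0,\I_d)$, so the empirical distribution of the $dJ$ columns has the same Wasserstein limit. The distance between two empirical distributions of equal size is attained by a bijection. Therefore the $\hat f(a)$ and the zero vectors can be arranged as the columns of $d\times d$ matrices $\F_j$ with $\sum_j\|\sqrt H\F_j-\rho_j\Ob_j\|_F^2=o(H)$. Consequently,
\[
\Big(\sum_j\|\F_j\|^2\Big)^{1/2}\le\Big(H^{-1}\sum_j\rho_j^2\Big)^{1/2}+o(1)\to1 .
\]
The indices $a$ that occur in $\F_j$ form the $j$th packet.
\end{proof}

The next lemma places many linear images of a labelled set into a field, so that only elements with equal labels can collide. We use Weil's bound (\cite{LN}, Theorem 5.41): if $\psi$ is a multiplicative character of $\FF_q$ of order $s>1$, and if a monic polynomial $F$ with $t\ge1$ distinct roots is not an $s$th power, then $|\sum_y\psi(F(y))|\le(t-1)\sqrt q$.

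\begin{lemma}\label{lPlace}
Let $E$ be a finite vector space over $\FF_2$, let $\emptyset\ne S\subseteq E\setminus\{0\}$, let $\lab:S\to\{1,\ldots,R\}$, let $0<\eta<1$, and let $c\ge4R|S|/\eta$ be a power of two. For every sufficiently large power of two $q$ and every additive subgroup $V\subset\FF_q$ of size $c$, there are an injective linear map $\phi:E\to\FF_q$ and $T=\lceil(1-\eta)q/R\rceil$ distinct nonzero elements $u_1,\ldots,u_T\in\FF_q$ such that, for $\sigma,\sigma'\in S$:
\begin{itemize}
\item[(a)] $u_l\phi(\sigma)=u_{l'}\phi(\sigma')$ implies $\lab(\sigma)=\lab(\sigma')$;
\item[(b)] each function $x\mapsto\chi(u_l\phi(\sigma)x)$ sums to zero on every coset of $V$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $E$ as an $\FF_2$-subspace of $\FF_q$. For $y\notin E$, the map $\phi_y(\sigma)=\sigma^2+\sigma y=\sigma(\sigma+y)$ is linear and injective on $E$. Fix a primitive element $\zeta$ and put $\ind(\zeta^j)=j/(q-1)\in\R/\mathbb Z$. The character $\psi=\exp(2\pi\mathrm i\ind)$ has order $q-1$. For every fixed nonzero integer vector $(n_\sigma)_{\sigma\in S}$, Weil's bound, applied with the exponents reduced modulo $q-1$, gives
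\[
\sum_{y\notin E}\ \prod_{\sigma\in S}\psi(\phi_y(\sigma))^{n_\sigma}=O(\sqrt q).
\]
By Weyl's criterion, $(\ind\phi_y(\sigma))_{\sigma\in S}$ is asymptotically uniform on $(\R/\mathbb Z)^S$. For large $q$, we can thus choose $\phi=\phi_y$ so that each $\ind\phi(\sigma)$ lies in the open arc of length $\eta/(2R)$ starting at $\lab(\sigma)/R$.

Consider the multipliers $u=\zeta^j$ with $0\le j\le(1-\eta/2)(q-1)/R$. Then $\ind(u\phi(\sigma))$ lies in the open arc of length $1/R$ starting at $\lab(\sigma)/R$, which gives (a). Exactly $q/c$ additive characters are trivial on $V$, so at most $|S|q/c\le\eta q/(4R)$ multipliers violate (b). For large $q$, at least $T$ others remain.
\end{proof}

\begin{proposition}\label{pCore}
Let $U\subset\R^d$ be standard, let $h_1,\ldots,h_\ell\in(0,1]$ satisfy $\sum_ih_i\le d$, and let $\delta>0$. There is a power of two $c$ such that, for every sufficiently large multiple $N$ of $c$, there are $\delta$-arrays $\Z_1,\ldots,\Z_\ell$ of size $N\times dN$ over $N$ copies of $U$ with the following properties:
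\begin{itemize}
\item[(a)] in each $\Z_i$, the rows have squared lengths at least $(1-\delta)dN$, and the columns have squared lengths at least $(1-\delta)N$;
\item[(b)] each $\Z_i$ is divided into \emph{cells} of $c$ consecutive rows that sum to zero;
\item[(c)] $\sum_ih_i\Z_i^T\Z_i\preceq(1+\delta)dN\,\I$.
\end{itemize}
\end{proposition}

\begin{proof}
By appending further numbers $h_i$, we may assume that $\sum_ih_i=d$. Fix a small $\eta>0$; the constants in $O(\eta)$ depend only on $U$.

\emph{Step 1: the coefficients.} Take $f$ from Lemma \ref{lPackets}, and choose numbers $\gamma_P>\|\sum_{a\in P}\hat f(a)\hat f(a)^T\|$ with $\sum_P\gamma_P\le1+\eta$. Let $\Delta$ be the direct sum of $\ell$ copies of $\FF_2^e$, let $\cA_i$ be the set of nonzero vectors of the $i$th copy, and let $\cA=\bigcup_i\cA_i$. Each $\cA_i$ inherits the coefficients $\hat f(a)$, the packets and the numbers $\gamma_P$.

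Hadamard matrices exist for all orders $2^j12^{j'}$, and the ratios of consecutive such orders tend to one. Hence there is an $M_0$ such that, for every $M\ge M_0$ and every packet $P\subseteq\cA_i$, some Hadamard order $\kappa_P$ satisfies
\begin{equation}\label{eKappa}
(1-\eta)M\le h_i\gamma_P\kappa_P\le M .
\end{equation}
We use only the finitely many values $M=M_0(1+\eta)^j$ in $[M_0,4M_0]$. Fix one of them. For $a\in P$, put $\kappa_a=\kappa_P$ and let $\Hb_a$ be a Hadamard matrix of order $\kappa_a$.

Let $\cI=\prod_{a\in\cA}\{1,\ldots,\kappa_a\}$. An \emph{$a$-line} is a subset of $\cI$ obtained by fixing all coordinates except the $a$th. Choose $a^*\in\Delta$ with $a\cdot a^*=1$. For $s,t\in\cI$, let $B(s,t)\in\Delta$ be the sum of the $a^*$ over all $a$ with $\Hb_a(s_a,t_a)=-1$. If $s$ and $t$ run through two $a$-lines, only the term of $B(s,t)$ belonging to $a$ varies. Therefore
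\begin{equation}\label{eHad}
\big((-1)^{a\cdot B(s,t)}\big)_{s\in D,\,t\in D'}=\pm\Hb_a\qquad\text{for all $a$-lines $D,D'$.}
\end{equation}

\emph{Step 2: the frequencies.} Let
\[
E=\Delta\oplus\bigoplus_{b\in\cA}\big(\Delta/\{0,b\}\big)^{\kappa_b}.
\]
For $t\in\cI$, define a linear map $\iota_t:\Delta\to E$ as follows. The first component of $\iota_t(a)$ is $a$. Its $b$th component has the class of $a$ in position $t_b$ and zeros elsewhere. For $a\in\cA$, this class vanishes if and only if $b=a$. Hence, for $a,a'\in\cA$,
\begin{equation}\label{eIota}
\iota_t(a)=\iota_{t'}(a')\iff a=a'\text{ and $t,t'$ lie on the same $a$-line}.
\end{equation}
The sets $S_a=\{\iota_t(a):t\in\cI\}$ are thus disjoint, avoid $0$, and have sizes $|\cI|/\kappa_a$. Put
\[
R=\Big\lfloor\frac{(1+\eta)\,d\,|\cI|}{(1-\eta)M}\Big\rfloor .
\]
By \eqref{eKappa},
\[
\sum_{a\in\cA_i}\frac{|\cI|}{\kappa_a}\le R\quad(i=1,\ldots,\ell),\qquad\sum_{P\subseteq\cA}\frac{|\cI|}{\kappa_P}\le R .
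\]
The first inequality uses $|P|\le d$ and $h_i\le1$, and the second uses $\sum_ih_i=d$.

By the first inequality, there is an injective labelling $\lab_i$ of $\bigcup_{a\in\cA_i}S_a$ by $\{1,\ldots,R\}$. By the second, we can reserve $|\cI|/\kappa_P$ labels for each packet $P\subseteq\cA$, with no label reserved twice. Let $\lab_0$ be a labelling of $\bigcup_{a\in\cA}S_a$ that maps each $S_a$ bijectively onto the labels of the packet of $a$. Apply Lemma \ref{lPlace} to $\lab_0,\ldots,\lab_\ell$ with common $c$, $q$ and $V$, where $c$ is large enough for all our values of $M$. This gives maps $\phi_i$ and multipliers $u_{i1},\ldots,u_{iT}$ for $i=0,\ldots,\ell$.

\emph{Step 3: the arrays.} Index the rows by $(s,l,x)$ and the column blocks by $(t,l',y)$, both from $\cI\times\{1,\ldots,T\}\times\FF_q$. This set has $N'=|\cI|Tq$ elements. The corresponding block of $\Z_i$ is
\begin{equation}\label{eEntry}
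\sum_{a\in\cA_i}(-1)^{a\cdot B(s,t)}\,\chi\big(u_{il'}\phi_i(\iota_ta)\,x\big)\,\chi\big(u_{0l}\phi_0(\iota_sa)\,y\big)\,\hat f(a)^T .
\end{equation}
The product of the three signs is a character as a function of $a$. So \eqref{eEntry} is a value of $f-\hat f(0)$, and $\Z_i$ is an $\eta$-array. For distinct $a$, the characters of $x$ in \eqref{eEntry} are distinct, and so are those of $y$. Averaged over $x$ alone or over $y$ alone, the blocks thus have the second moment matrix $\sum_{a\ne0}\hat f(a)\hat f(a)^T\succeq(1-\eta)\I$. This gives (a) with $\eta$ and $N'$ in place of $\delta$ and $N$. Ordering the values of $x$ by the cosets of $V$ gives (b).

\emph{Step 4: the norm.} Let $\bb$ be a vector with blocks $\bb(t,l',y)\in\R^d$, and put $\tilde\bb(t,l',z)=\sum_y\chi(zy)\bb(t,l',y)$, so that $|\tilde\bb|^2=q|\bb|^2$. By Lemma \ref{lPlace}(a) and \eqref{eIota}, the frequency $u_{il'}\phi_i(\iota_ta)$ determines, and is determined by, $a$, $l'$ and the $a$-line $D'$ of $t$. Parseval's identity in $x$ gives
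\begin{multline*}
\sum_x(\Z_i\bb)(s,l,x)^2\\
=q\sum_{a\in\cA_i}\sum_{l',D'}\Big(\sum_{t\in D'}(-1)^{a\cdot B(s,t)}\hat f(a)^T\tilde\bb\big(t,l',u_{0l}\phi_0(\iota_sa)\big)\Big)^2 .
\end{multline*}
For each $a$, we sum over $s$ along one $a$-line at a time. On such a line, $\sigma=\iota_s(a)$ is constant, and \eqref{eHad} applies. As $\Hb_a^T\Hb_a=\kappa_a\I$, we obtain
\[
\sum_ih_i|\Z_i\bb|^2=q\sum_{t,l'}\sum_i\sum_{a\in\cA_i}\sum_{\sigma\in S_a}\sum_lh_i\kappa_a\Big(\hat f(a)^T\tilde\bb\big(t,l',u_{0l}\phi_0(\sigma)\big)\Big)^2 .
\]
Fix $t$, $l'$ and $z\in\FF_q$, and consider the terms with $u_{0l}\phi_0(\sigma)=z$. They share the label $\lab_0(\sigma)$, so their indices $a$ belong to a single packet $P\subseteq\cA_i$. Each $a\in P$ occurs at most once, because $a$ and the label determine $\sigma$, and then $z$ determines $l$. By \eqref{eKappa}, these terms sum to at most $h_i\kappa_P\gamma_P|\tilde\bb(t,l',z)|^2\le M|\tilde\bb(t,l',z)|^2$. Hence
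\begin{equation}\label{eNorm}
\sum_ih_i\Z_i^T\Z_i\preceq Mq^2\,\I .
\end{equation}

\emph{Step 5: the size.} The diagonal of \eqref{eNorm} gives $(1-\eta)dN'\le Mq^2$, and the definitions of $T$ and $R$ give $(1+\eta)dN'\ge(1-\eta)^2Mq^2$. Thus $Mq^2=(1+O(\eta))dN'$. Since $q^2$ runs through all large powers of four, consecutive large values of $Mq^2$ have ratio at most $1+\eta$. For every large $N$, we can therefore arrange that $N\le N'\le(1+O(\eta))N$. Keep the first $N$ rows and the first $N$ column blocks of each $\Z_i$. This preserves \eqref{eNorm} and, if $c$ divides $N$, also (b). As the entries are bounded, the squared lengths in (a) decrease by $O(\eta)N$. It remains to take $\eta$ small enough.
\end{proof}

\subsection{Completion and rounding}

A small norm together with long columns controls most singular values, but it does not exclude singularity. We repair the remaining singular values by a small change of each entry. For $n\times p$ matrices, define the norm
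\[
\|\W\|_\diamond=\min\{\|\W_1\|+\sqrt n\,\|\W_2\|_{\max}:\ \W=\W_1+\W_2\}\le\|\W\| .
\]
We use three known inequalities. Below, $C_0$ denotes absolute constants.
\begin{itemize}
\item If $\W$ has independent centered entries, then by \cite{Latala},
\begin{equation}\label{eLatala}
\begin{split}
\EE\|\W\|\le C_0\Big(&\max_i\big(\textstyle\sum_j\EE W_{ij}^2\big)^{1/2}+\displaystyle\max_j\big(\textstyle\sum_i\EE W_{ij}^2\big)^{1/2}\\
&+\big(\textstyle\sum_{i,j}\EE W_{ij}^4\big)^{1/4}\Big).
\end{split}
\end{equation}
\item If $F$ is a continuously differentiable Lipschitz map into a finite-dimensional normed space and $\G,\G'$ are independent Gaussian matrices, then $\EE\|F(\G)-\EE F(\G)\|\le\frac\pi2\EE\|F'(\G)\G'\|$ (\cite{Pisier}, Theorem 2.2).
\item The singular values of an $n\times k$ Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ (\cite{DS}, Theorem II.13).
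\end{itemize}

\begin{lemma}\label{lGauss}
Let $\B$ and $\F$ be contractions and let $\G$ be Gaussian, where $\B\G\F$ is $n\times p$ and $p\le n$. Suppose that all columns of $\F$, or all rows of $\B$, have length at most $\eta\in(0,1]$. If $n\ge n_0(\eta)$, then $\EE\|\B\G\F\|_\diamond\le C_0\eta^{1/4}\sqrt n$.
\end{lemma}

\begin{proof}
The argument uses only that both dimensions are at most $n$, so by symmetry we treat the case of short columns of $\F$. Adding an independent centered matrix does not decrease an expected norm. Since $\B\B^T\preceq\I$, we may therefore assume that $\B=\I$. Put $\X=\G\F$.

Let $\varphi$ be a smooth odd function that vanishes on $[-\sqrt\eta,\sqrt\eta]$ and satisfies $0\le\varphi'\le1$ and $|x-\varphi(x)|\le2\sqrt\eta$. Applying it entrywise, we have $\|\X\|_\diamond\le2\sqrt{\eta n}+\|\varphi(\X)\|$ and $\EE\varphi(\X)=\0$. By Pisier's inequality and $\F^T\F\preceq\I$,
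\[
\EE\|\varphi(\X)\|\le\tfrac\pi2\EE\|\varphi'(\X)\circ(\G'\F)\|\le\tfrac\pi2\EE\|\varphi'(\X)\circ\G''\|,
\]
where $\G''$ is an independent $n\times p$ Gaussian matrix. Apply \eqref{eLatala} conditionally on $\X$, using $\varphi'(x)^4\le\varphi'(x)^2\le x^2/\eta$. The length of each row or column of $\X$ is a $1$-Lipschitz function of $\G$ with mean at most $\eta\sqrt n$. By Gaussian concentration, the largest of these lengths has mean at most $2\eta\sqrt n$ for large $n$. Also $\EE\|\X\|_F^2\le\eta^2n^2$. Hence $\EE\|\varphi(\X)\|\le C_0(\eta^{1/2}+\eta^{1/4})\sqrt n$.
\end{proof}

\begin{lemma}\label{lComplete}
For all $\eps,\rho>0$, there is an $\eta>0$ such that the following holds for all large $n$. Let $\X$ be an $n\times p$ contraction whose columns lie in a subspace $\cH$ and have squared lengths at least $1-\eta^2$. Suppose that either
\begin{itemize}
\item[(a)] $\dim\cH\ge p$ and all rows of $\X$ have squared lengths at least $1-\eta^2$, or
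\item[(b)] $\dim\cH\ge p+\rho n$.
\end{itemize}
Then $\|\X-\Y\|_\diamond\le\eps$ for some matrix $\Y$ with orthonormal columns in $\cH$.
\end{lemma}

\begin{proof}
Here $o(1)$ denotes quantities that tend to zero with $\eta$, uniformly in $n\ge n_0(\eta)$. We construct a random $\Y$ with $\EE\|\X-\Y\|_\diamond=o(1)$.

Write $\X=\Ob\Sb$, where $\0\preceq\Sb\preceq\I$ and $\Ob$ has orthonormal columns in $\cH$. Since $\tr(\I-\Sb^2)\le\eta^2p$, the number $k$ of eigenvalues of $\Sb$ below $1-\eta$ is at most $\eta p$. Let $\D$ be the diagonal matrix of these eigenvalues and $\F$ the $p\times k$ matrix of their orthonormal eigenvectors. Put
\[
\E=(\I-\D^2)^{1/2},\qquad\bar\D=\I-\D,\qquad\Sb'=\I-\F\bar\D\F^T .
\]
Then $\|\X-\Ob\Sb'\|\le\eta$, so we may assume that $k\ge1$. As $\F\E^2\F^T\preceq\I-\X^T\X$, the columns of $\E\F^T$ have lengths at most $\eta$.

In case (b), let the $n_1\ge\rho n$ columns of $\B$ complete those of $\Ob$ to an orthonormal basis of $\cH$. Let $\G$ be an $n_1\times k$ Gaussian matrix and $\V=\G(\G^T\G)^{-1/2}$ its polar factor, so that $\EE\|\V-\G/\sqrt{n_1}\|=o(1)$. The matrix $\Y=\Ob\Sb'+\B\V\E\F^T$ has orthonormal columns in $\cH$, and $\EE\|\B\G\E\F^T\|_\diamond/\sqrt{n_1}=o(1)$ by Lemma \ref{lGauss}.

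In case (a), we have $p\ge\|\X\|_F^2\ge(1-\eta^2)n$. Moreover, $\Ob\F\E^2\F^T\Ob^T\preceq\I-\X\X^T$, so the rows of $\Ob\F\E$ have lengths at most $\eta$. Let $\G$ be a $p\times k$ Gaussian matrix and $\V$ the polar factor of $(\I-\F\F^T)\G$. Then $\F^T\V=\0$ and $\EE\|\V-\G/\sqrt n\|^2=o(1)$. Put
\[
\Y=\Ob\big(\Sb'+\V\E\F^T-\F\E\V^T-\V\bar\D\V^T\big).
\]
The matrix in parentheses is orthogonal: it acts as $\left[\begin{smallmatrix}\D&-\E\\ \E&\D\end{smallmatrix}\right]$ on the columns of $(\F,\V)$ and as the identity on their orthogonal complement. Also $\|\EE\,\G\bar\D\G^T\|=\tr\bar\D\le\eta n$. Thus, up to a term of expected operator norm $o(1)$, the difference $\Y-\X$ equals
\[
\frac{\Ob\G\E\F^T}{\sqrt n}-\frac{\Ob\F\E\G^T}{\sqrt n}-\frac{\Ob(\G\bar\D\G^T-\EE\,\G\bar\D\G^T)}{n}.
\]
Lemma \ref{lGauss} applies to the first two terms. For the third, let $\G'$ be an independent copy of $\G$. The matrices $\G_{1,2}=(\G\pm\G')/\sqrt2$ are independent and Gaussian, and
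\[
\G\bar\D\G^T-\G'\bar\D\G'^T=\G_1\bar\D\G_2^T+\G_2\bar\D\G_1^T .
\]
By Jensen's inequality, the third term has expected $\diamond$-norm at most $(2/n)\EE\|\Ob\G_1\bar\D\G_2^T\|_\diamond$. With probability $1-o(1)$, the matrix $\bar\D\G_2^T/(2\sqrt n)$ is a contraction with columns of length at most $\sqrt\eta$. On this event, we apply Lemma \ref{lGauss} conditionally on $\G_2$. The complementary event contributes $o(1)$ by the Cauchy--Schwarz inequality, since $\EE\|\G_1\|^2\|\G_2\|^2=O(n^2)$.
\end{proof}

\begin{lemma}\label{lRound}
Let $\tilde\Z$ be an $n\times p$ $\delta$-array, $p\le n$, over $L$-standard sets of dimensions at most $r$, and let $0<t=L\delta\le1$. Then some array $\Z$ over the same sets satisfies $\|\Z-(1-t)\tilde\Z\|\le C_0rLt^{1/4}\sqrt n$.
\end{lemma}

\begin{proof}
The convex hull of an $L$-standard set $U$ contains the ball of radius $1/L$ about $\0$. Indeed, let $X$ be the coordinate in any unit direction of the random vector carried by $U$, and let $b$ be the maximum of this coordinate on $U$. Then $0\le\EE(b-X)(X+L)=bL-1$.

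If a block $\tilde\z$ is within $\delta$ of $\z\in U$, then $(1-t)\tilde\z=(1-t)\z+t\y$ with $|\y|\le1/L$. Replace $\tilde\z$ by $\z$ with probability $1-t$, and otherwise by a random point of $U$ with mean $\y$. Do this independently for all blocks. The entries of $\Z-(1-t)\tilde\Z$ are centered, with second moments at most $4L^2t$ and fourth moments at most $16L^4t$. Split the columns into at most $r$ classes, each containing at most one column from each block, and apply \eqref{eLatala} to each class.
\end{proof}

We can now prove the existence of nearly orthogonal arrays. The groups of rows will correspond to the treatments.

\begin{theorem}\label{tArray}
For all $r,L,\Lambda\ge1$ and $\eps\in(0,1)$, there is an integer $N_0$ with the following property. Let $U_1,\ldots,U_m$ be $L$-standard sets whose dimensions are at most $r$ and sum to $p$. Let $n$ rows be divided into $v$ groups of sizes $n_i\ge N_0$, with weights $\lambda_i>0$ such that $\lambda_{\max}\le\Lambda\lambda_{\min}$. Let $\Om$ be the diagonal matrix with the entry $\lambda_i/\sum_jn_j\lambda_j$ in the rows of group $i$. Suppose that either
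\begin{itemize}
\item[(a)] the weights are equal and $n\ge v+p$, or
\item[(b)] $n\ge(1+\eps)p$ and $\sum_in_i\lambda_i\ge p\lambda_{\max}$.
\end{itemize}
Then there is an $n\times p$ array $\Z$ over $U_1,\ldots,U_m$ with $\|\Om^{1/2}\Z-\Y\|\le\eps$, where the columns of $\Y$ are orthonormal and sum to zero within each group.
\end{theorem}

\begin{proof}
In case (a), we may assume that $n=v+p$, by adding sets $\{-1,1\}$ and deleting their columns at the end. Put $\omega_i=n\lambda_i/\sum_jn_j\lambda_j\in[1/\Lambda,\Lambda]$. In both cases, $p\max_i\omega_i\le n$. We take a small $\delta>0$ and then a large $N_0$. The constants in $O(\cdot)$ depend only on $r$, $L$ and $\Lambda$.

\emph{Reduction to finitely many cases.} In each dimension up to $r$, partition the ball of radius $L$ into finitely many parts of diameter at most $\delta$. Two $L$-standard sets have the same \emph{type} if they meet the same parts. Fix a representative of each type. Also, round each $\omega_i$ down to an integer power of $1+\delta$. Let $F=F(r,L,\Lambda,\delta)$ bound both the number of types and the number of possible rounded values. Let $N$ be an integer with $\delta n/F\le N\le2\delta n/F$.

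If a type occurs $m'$ times among the $U_j$, take $\lceil m'/N\rceil$ copies of its representative. The Cartesian product of all these copies is a standard set $U\subset\R^d$, and $p\le dN\le p+O(\delta n)$. If a rounded value belongs to $n'$ rows, list it $\lceil n'/N\rceil$ times. The resulting list $\omega_1',\ldots,\omega_\ell'$ satisfies $n\le\ell N\le n+O(\delta n)$ and $N\sum_l\omega_l'=(1+O(\delta))n$. Put
\[
h_l=\frac{d\,\omega_l'}{\max\{\sum_j\omega_j',\ d\max_j\omega_j'\}} .
\]
Then $h_l\le1$ and $\sum_lh_l\le d$. Since $dN\max_j\omega_j'\le(1+O(\delta))n$, we also have
\begin{equation}\label{eH}
h_l/(dN)=(1+O(\delta))\,\omega_l'/n .
\end{equation}
Both $d$ and $\ell$ are $O(F/\delta)$. Hence $(U,h_1,\ldots,h_\ell)$ belongs to a finite family that depends only on $r,L,\Lambda,\delta$. Proposition \ref{pCore} holds for the whole family with a single power of two $c$ and a single lower bound on $N$. For large $N_0$, we can take $N$ to be a multiple of $c$ above this bound, and we obtain $\Z_1,\ldots,\Z_\ell$.

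\emph{Assembly.} Stack the matrices $\Z_l$ that belong to the same rounded value, and hand out consecutive rows to the groups with this value. Give each $U_j$ one block of columns of its type. Discard the $O(\delta n)$ unused rows and columns. Each group consists of complete cells and fewer than $2c$ other rows. Its column means are therefore $O(c/N_0)$, which is at most $\delta$ for large $N_0$. Subtract these means and call the result $\Z'$. It is an $O(\delta)$-array over $U_1,\ldots,U_m$.

Let $\cH$ be the space of vectors that sum to zero within each group; $\dim\cH=n-v$. Subtracting the means is the orthogonal projection on $\cH$, which commutes with $\Om$. By \eqref{eH} and Proposition \ref{pCore}(c), the matrix $\X=\Om^{1/2}\Z'$ has columns in $\cH$ and $\|\X\|\le1+O(\delta)$. By Proposition \ref{pCore}(a) and the boundedness of the entries, its columns have squared lengths at least $1-O(\delta)$. Note that $v\le n/N_0$. Thus in case (a) the rows of $\X$ have squared lengths at least $p/n-O(\delta)\ge1-O(\delta)$, and in case (b) we have $\dim\cH\ge p+\eps n/4$.

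\emph{Correction.} Let $\delta'>0$. If $\delta$ is small enough, Lemma \ref{lComplete} applied to $\X/\max\{1,\|\X\|\}$ gives a matrix $\Y=\X+\W_1+\W_2$ with orthonormal columns in $\cH$, where $\|\W_1\|+\sqrt n\|\W_2\|_{\max}\le\delta'$. Then $\tilde\Z=\Z'+\Om^{-1/2}\W_2$ is an $O(\delta+\delta')$-array, and $\|\Om^{1/2}\tilde\Z-\Y\|\le\delta'$. As $\|\Om\|\le\Lambda/n$, Lemma \ref{lRound} yields an array $\Z$ with
\[
\|\Om^{1/2}\Z-\Y\|=O\big((\delta+\delta')^{1/4}\big).
\]
Choosing $\delta'$, $\delta$ and $N_0$ in this order completes the proof.
\end{proof}

\section{Efficient non-product designs}\label{sDesigns}

The following theorem is our main result. Its constant does not depend on the sets of levels, on the regression functions or on the marginal designs, all of which may differ from one covariate to another.

\begin{theorem}\label{tMain}
For all $r,\Lambda\ge1$ and $\eps\in(0,1)$, there is a constant $C$ with the following property. Suppose that in model \eqref{eModel} we have $r_j\le r$ for all $j$, $\lambda_{\max}\le\Lambda\lambda_{\min}$ and $p\ge Cv$. Let $w\otimes\alpha$ be any product design. Then the inequality
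\begin{equation}\label{eMain}
\J(\xi)\succeq(1-\eps)\,\J(w\otimes\alpha)
\end{equation}
is satisfied
\begin{itemize}
\item[(i)] by a design $\xi$ with exactly $v+p$ support points;
\item[(ii)] by an exact design of each size $n\ge v+p$, if the variances are equal;
\item[(iii)] by an exact design of each size $n\ge(1+\eps)\,p\,\lambda_{\max}/\bar\lambda(w)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta>0$ be small in terms of $\eps$ and $\Lambda$, and put $\alpha_j'=(1-\delta)\alpha_j+\delta\alpha_j^D$. Then $\Sb_j(\alpha_j')\succeq(1-\delta)\Sb_j(\alpha_j)$ and $\M_j(\alpha_j')\succeq\delta\M_j(\alpha_j^D)$. By \eqref{eStand}, the regressors standardized with respect to $\alpha_j'$ form an $L$-standard set $U_j$, where $L^2=(r+1)/\delta$. Take $N_0$ from Theorem \ref{tArray} for $r,L,\Lambda$ and accuracy $\delta$, and let $C=N_0/\delta$. For every $n\ge p$ and every probability vector $(\pi_1,\ldots,\pi_v)$, there are integers
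\begin{equation}\label{eRepl}
n_i\ge\max\{(1-\delta)n\pi_i,\ N_0\},\qquad\textstyle\sum_in_i=n,
\end{equation}
because $vN_0\le\delta n$.

Suppose that $\Z$, $\Y$ and $\Om$ are given by Theorem \ref{tArray} for such group sizes and for some group weights. Each row $u$ defines a trial, whose treatment $i(u)$ is the group of $u$. Let $\xi$ give this trial a mass proportional to $\Omega_{uu}/\lambda_{i(u)}$, and let $w'$ be the treatment marginal of $\xi$. The mass multiplied by $\lambda_{i(u)}$ is then $\bar\lambda(w')\Omega_{uu}$. For given $\tau,\mu,\beta$, let $\bb$ have the blocks $\Sb_j^{1/2}(\alpha_j')\beta_j$ and let $x_u=\Omega_{uu}^{1/2}(\tau_{i(u)}+\mu+\bar\g^T\beta)$, where $\bar\g$ is the mean of $\g$ under $\alpha'$. The sum of squares in the definition of $\J$ equals $\bar\lambda(w')|\x+\Om^{1/2}\Z\bb|^2$ for $\xi$, and it equals $\bar\lambda(w')(|\x|^2+|\bb|^2)$ for $w'\otimes\alpha'$. The vector $\x$ is constant within groups, so it is orthogonal to $\Y\bb$, and
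\[
|\x+\Om^{1/2}\Z\bb|\ge|\x+\Y\bb|-\delta|\bb|\ge(1-\delta)(|\x|^2+|\bb|^2)^{1/2}.
\]
Minimizing over $\mu$ and using \eqref{eProd}, we obtain
\begin{equation}\label{eCompare}
\J(\xi)\succeq(1-\delta)^2\J(w'\otimes\alpha')\succeq(1-\delta)^3\J(w'\otimes\alpha).
\end{equation}
It now suffices to arrange that $w_i'\ge(1-\delta)w_i/(1+\delta\Lambda)$ for all $i$.

For (ii) and (iii), take $\pi=w$ in \eqref{eRepl} and use the precisions as the group weights. Then $\xi$ is exact of size $n$, and $w_i'=n_i/n\ge(1-\delta)w_i$. In (ii), condition (a) of Theorem \ref{tArray} holds. In (iii), condition (b) holds, because $n\ge(1+\delta)p$ and $\sum_in_i\lambda_i\ge(1-\delta)n\bar\lambda(w)\ge p\lambda_{\max}$.

For (i), take $n=v+p$ and $\pi_i=\lambda_iw_i/\bar\lambda(w)$, and use equal group weights. Then $w_i'$ is proportional to $n_i/\lambda_i\ge(1-\delta)nw_i/\bar\lambda(w)$, and
\[
\sum_i\frac{n_i}{\lambda_i}\le\frac{(1-\delta)n}{\bar\lambda(w)}+\frac{\delta n}{\lambda_{\min}}\le\frac{(1+\delta\Lambda)n}{\bar\lambda(w)} .
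\]
This gives the required bound on $w'$. By the first inequality in \eqref{eCompare}, $\J(\xi)$ has rank $v+p-1$, so the $v+p$ trials are distinct.
\end{proof}

Applying Theorem \ref{tMain} to the design from Proposition \ref{pProd} compares $\xi$ with all designs.

\begin{theorem}\label{tOpt}
Under the assumptions of Theorem \ref{tMain}, let $\K=\diag(\K_1,\ldots,\K_m)$ and let $\Phi$ be an eigenvalue-based information function. Then there is a saturated design with $\Phi$-efficiency at least $1-\eps$. If the variances are equal, there is an exact design with this efficiency of each size $n\ge v+p$.
\end{theorem}

The factor $\lambda_{\max}/\bar\lambda(w)$ in Theorem \ref{tMain}(iii) cannot be lowered if the treatment proportions are to be kept. In fact, we can determine what is lost below it. Consider replication numbers $n_i\ge1$ with $n=\sum_in_i>p$, and put $w_i=n_i/n$. The equation
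\[
\sum_in_i\min\{\lambda_i/\lambda_*,1\}=p
\]
has a unique solution $\lambda_*$, and $\lambda_*>\lambda_{\min}$. Define
\[
\gamma_i=\max\{\lambda_i/\lambda_*,1\},\qquad\Theta=\frac{p\lambda_*}{n\bar\lambda(w)}\prod_i\gamma_i^{\,n_i/p}.
\]
With $\alpha^D=\alpha_1^D\otimes\cdots\otimes\alpha_m^D$, let
\[
\mathrm{eff}_w(\xi)=\big(\det\N_\beta(\xi)/\det\N_\beta(w\otimes\alpha^D)\big)^{1/p}.
\]

\begin{theorem}\label{tThreshold}
(i) Every exact design with replication numbers $n_i$ satisfies $\mathrm{eff}_w(\xi)\le\Theta$. We have $\Theta=1$ if $n\ge p\lambda_{\max}/\bar\lambda(w)$, and $\Theta<1$ otherwise.

(ii) For all $r,\Lambda\ge1$ and $\eps\in(0,1)$, there is an $N_0$ with the following property. If $r_j\le r$ for all $j$, $\lambda_{\max}\le\Lambda\lambda_{\min}$, $n_i\ge N_0$ for all $i$, and $n\ge(1+\eps)p$, then some exact design with replication numbers $n_i$ satisfies $\mathrm{eff}_w(\xi)\ge(1-\eps)\Theta$.
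\end{theorem}

\begin{proof}
The efficiency is invariant under affine changes of the regressors, so we standardize them with respect to $\alpha^D$. Then $\N_\beta(w\otimes\alpha^D)=\bar\lambda(w)\I$, and the regressor of each trial $u$ satisfies $|\z_u|^2\le p$. Put $\lambda_i'=\lambda_i/\gamma_i=\min\{\lambda_i,\lambda_*\}$, so that $\sum_in_i\lambda_i'=p\lambda_*$.

(i) We have $n\N_\beta(\xi)\preceq\sum_u\lambda_{i(u)}\z_u\z_u^T$. The Cauchy--Binet formula and the inequality between the arithmetic and geometric means give
\[
\det\sum_u\lambda_{i(u)}\z_u\z_u^T\le\prod_i\gamma_i^{n_i}\cdot\det\sum_u\lambda'_{i(u)}\z_u\z_u^T\le\prod_i\gamma_i^{n_i}\cdot(p\lambda_*)^p,
\]
which is the bound. Next,
\[
\Theta=\frac{\prod_i\gamma_i^{n_i/p}}{1+\sum_i(n_i/p)(\gamma_i-1)},\qquad\sum_{i:\gamma_i>1}n_i<p .
\]
Thus $\Theta$ is the ratio of a weighted geometric mean to the weighted arithmetic mean of the numbers $\gamma_i>1$ and the number $1$. It equals one if and only if $\lambda_*\ge\lambda_{\max}$, that is, if and only if $n\bar\lambda(w)\ge p\lambda_{\max}$.

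(ii) Let $U_j$ be the standardized support of $\alpha_j^D$. Apply Theorem \ref{tArray}(b) with $L=\sqrt r$, the weights $\lambda_i'$ and a small accuracy $\delta\le\eps$. Let $\xi$ be the exact design formed by the rows of $\Z$, and put $\D=\diag(\gamma_{i(u)})$. Then $n\bb^T\N_\beta(\xi)\bb/(p\lambda_*)$ is the squared length of the projection of $\D^{1/2}\Om^{1/2}\Z\bb$ on the space $\cH$ of vectors with zero group sums. As $\D^{1/2}\Y\bb\in\cH$ and $\I\preceq\D\preceq\Lambda\I$, it follows that
\[
n\N_\beta(\xi)\succeq p\lambda_*(1-\delta\sqrt\Lambda)^2\,\Y^T\D\Y .
\]
If $\gamma_{i(u)}>1$, then $\Omega_{uu}=1/p$. Since $|\z_u|^2=p$, the row $\y_u$ of $\Y$ then has length at least $1-\delta$. Jensen's inequality, applied in an eigenbasis of $\Y^T\D\Y$, gives
\[
\log\det(\Y^T\D\Y)\ge\sum_u|\y_u|^2\log\gamma_{i(u)}\ge\sum_in_i\log\gamma_i-2\delta p\log\Lambda .
\]
Hence $\mathrm{eff}_w(\xi)\ge(1-\delta\sqrt\Lambda)^2\Lambda^{-2\delta}\,\Theta$.
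\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item The design in Theorem \ref{tMain} does not depend on $\Q$, $\K$ or $\Phi$. It can replace the given product design for all systems of interest and all information functions at once. The restrictions on $\K$ and $\Phi$ in Theorem \ref{tOpt} serve only to make a product design optimal.
\item Heteroscedasticity raises the number of trials that is needed, but not the number of support points. The saturated design in Theorem \ref{tMain}(i) compensates for it by giving each support point a weight proportional to its variance.
\end{itemize}

\section{Examples}\label{sExamples}

\begin{example}
Let $v=1$, and let the covariates be qualitative factors with $q_1,\ldots,q_m$ levels, where $2\le q_j\le r+1$. For orthonormal main-effect contrasts, the full factorial design is optimal for every eigenvalue-based criterion, by symmetry and concavity. Theorem \ref{tMain}(ii) gives a plan with
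\[
n=1+\sum_j(q_j-1)
\]
trials whose efficiency for all these criteria tends to one as $m\to\infty$ with $r$ fixed. This $n$ is Rao's lower bound for orthogonal arrays of strength two. For instance, $5m+1$ trials are asymptotically as informative per trial as the complete $6^m$ factorial. Theorem \ref{tOpt} similarly covers additive polynomial regression of a fixed degree $r$ on arbitrary grids, with $rm+1$ trials.
\end{example}

\begin{example}
Let $v=2$ and $\lambda=(9,1)$, and take the proportions $w=(1/4,3/4)$, which are optimal for the treatment difference. Then $\bar\lambda(w)=3$. Let $p\to\infty$ with $r$ fixed. By Theorem \ref{tMain}, $p+2$ support points or $(3+o(1))p$ trials suffice to match $w\otimes\alpha^D$ asymptotically. For $n=2p$, we have $\lambda_*=3$, and the best value of $\mathrm{eff}_w$ tends to $\Theta=\sqrt3/2\approx0.866$. As $n/p$ decreases to one, $\Theta$ tends to $1/\sqrt3\approx0.577$. These limits do not depend on the marginal models.
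\end{example}

\begin{example}\label{exExact}
The loss $\eps$ cannot be removed from Theorem \ref{tOpt}. Let $v=1$, let $\T_j=\{0,1,2\}$, and let $\g_j$ consist of the indicators of the levels $1$ and $2$. Consider $A$-optimality with $\K_j=\diag(a_j,1)$, where $a_j\in[1,2]$. We have
\[
\Sb_j^{-1}(\alpha_j)=\diag\big(1/\alpha_j(1),1/\alpha_j(2)\big)+\1\1^T/\alpha_j(0),
\]
so the optimal marginal weights are proportional to $((a_j^2+1)^{1/2},a_j,1)$. Choose the $a_j$ so that the optimal weights $x_j$ of level $2$ are algebraically independent over the rationals.

The trace of the inverse is strictly convex and strictly decreasing, so all $A$-optimal designs have the information matrix of the optimal product design. They therefore have its covariance matrix of $\g$, and by the displayed formula also its marginals. For $j\ne l$, the event $k_j=k_l=2$ thus has probability $x_jx_l$. These $\binom m2$ numbers are linearly independent over the rationals, and each is a sum of design weights. Hence every $A$-optimal design has at least $\binom m2$ support points. (For quadratic lower bounds on pairwise independent sample spaces, see also \cite{KM}.) In contrast, $2m+1$ trials give $A$-efficiency $1-o(1)$.
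\end{example}

\section{Discussion}

Example \ref{exExact} shows that the quadratic support size guaranteed by the linear program of \cite{Rosa} cannot in general be improved in order while exact optimality is required. Under the assumptions of Theorem \ref{tMain}, any fixed loss of efficiency brings the support down to the number of parameters. The arithmetic conditions that govern orthogonal arrays, such as prime power numbers of levels or rational weights, therefore have no effect on the limiting efficiency. The restriction that does survive in the limit is the one caused by unequal variances in Theorem \ref{tThreshold}.

Our results are existence theorems. We have not computed the constant $C$, and the index set in Proposition \ref{pCore} makes it far too large for the construction to be used in an actual experiment. We also do not obtain exactly orthogonal arrays, so the question of how close these can come to Rao's bound (\cite{HSS}, Research Problem 2.33) is answered here only in its approximate form for strength two. It would be useful to know the rate at which the best saturated efficiency tends to one, and how quickly the dimensions $r_j$ may grow with the number of covariates.

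\end{document}
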